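# Hiding neural connectivity from firing activity: how independent must the hidden neurons be?

Claude

*Autonomous unpublished manuscript*

**Abstract** Karbasi, Salavati and Vetterli (2018) state that the signs of the synapses among recorded leaky integrate-and-fire neurons can be recovered if the hidden neurons are balanced, have short memory and are independent in pairs. We ask how much independence is really needed. In our model each recorded neuron has a private balanced pool of $m$ hidden neurons, whose net input has standard deviation $\sigma\asymp\sqrt m$ per time bin. Pools interact only through recorded spikes and, given the past, any $k$ neurons of a pool fire independently at a fixed rate. Suppose that the threshold and the recorded input are $O(\sigma)$, and that $\Delta=\pi\sigma\sqrt{2/k}$ is much smaller than $\sigma$ but much larger than a hidden synapse and the membrane noise. We prove that $\Delta$ is a sharp resolution limit. Two networks can have exactly the same spike-train distribution if their synaptic potentials always agree to within $(1-\eta)\Delta$, and cannot if these potentials can differ by $(1+\eta)\Delta$. In particular, any noise-free network with bounded weights and in-degree can be made to fire as independent renewal processes, with $k$ proportional to $m$. No algorithm can therefore meet the published guarantee under pairwise independence. In contrast, with Gaussian membrane noise comparable to $\sigma$, independence of order $O(\log m)$ makes integer weights identifiable.

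**Keywords** Synaptic connectivity · Hidden neurons · Identifiability · Bounded independence

## 1 Introduction

A recording of a neural circuit misses most of the neurons that drive it. Any method that reads synapses off spike trains must therefore assume something about the unrecorded population. Assumptions that involve only a few neurons at a time are especially attractive, because experiments can test them.

Karbasi et al. (2018) propose a guarantee of this kind for leaky integrate-and-fire (LIF) neurons. Their Theorem 1 states that the sign of every synapse is recovered from a long enough recording. It asks three things of the hidden neurons: their weights are balanced, each spike train has vanishing correlation, and any two of them are independent. The authors regard the last condition as the most restrictive, so it is natural to ask how far it can be relaxed.

In this paper we show that it has to be strengthened, and we find by how much. We give every recorded neuron its own hidden pool, so that there is no common input. We require any $k$ members of a pool to be independent given the past. Such traffic can imitate any history-dependent displacement of the firing threshold of size up to about $\pi\sigma/\sqrt{2k}$, where $\sigma$ is the standard deviation of the hidden input. The imitation is exact over an infinite recording.

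The constant is sharp within this class of traffic. Both statements need the displacement to be small compared with $\sigma$, and large compared with one hidden synapse and the membrane noise. They also need the threshold and the recorded input to be $O(\sigma)$.

The mechanism is a frequency cutoff. Independence of order $k$ fixes the characteristic function of the hidden input below the frequency $\sqrt{2k}/\sigma$ and leaves it free just above. The input can thus be concentrated on a fine comb. By sliding the comb across the threshold, the pool can cancel a synapse or counterfeit one.

## 2 Related work

Common input is the best-known obstacle to inferring connectivity. Nykamp (2007) uses history dependence to separate it from direct connections, and Soudry et al. (2015) address it by varying the recorded subset. Brinkman et al. (2018) compute how paths through hidden neurons distort measured interactions, and Das and Fiete (2020) document systematic errors in strongly recurrent circuits. Recent observation-time guarantees concern intrinsically stochastic point-process models (De Santis 2026; Linkerhägner et al. 2026). Closest in spirit to our example, Kuhn et al. (2003) show that input populations with equal pairwise statistics can drive a neuron at different rates.

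The effect of $k$-wise independence on a single threshold gate is a classical question. Benjamini et al. (2012) use the moment problem to show that it changes the acceptance probability of majority by $O(k^{-1/2})$, with a nearly matching example. Derksen et al. (2024) improve the example, and Diakonikolas et al. (2010) treat general halfspaces. Boppana et al. (2019) construct $k$-wise independent bits whose sum lies in a residue class, which is the precedent for our combs. Our constant is the one suggested by the node spacing of Gauss–Hermite quadrature. These results concern one gate evaluated once, whereas we must match every conditional firing probability of a recurrent network with leak and reset.

Several tools are borrowed. Lemma 1 resembles the error analysis of the Lanczos method (Hochbruck and Lubich 1997). Lemma 2 ends with the restricted-range argument of Mhaskar and Saff (1984). Band-limited smoothing was applied to bounded independence by Kane et al. (2010), and we use Beurling's extremal function (Vaaler 1985) to obtain the exact constant. Matching prescribed firing probabilities is a relative of the inverse first-passage problem (Anulova 1980).

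To our knowledge, the following results are new. They hold in the model of Section 3 and the parameter ranges of Section 5.

1. **A sharp resolution limit:** we determine, to first order, which pairs of networks can be confused (Theorems 1 and 2).
2. **Complete masking:** a noise-free network of bounded total input weight can be hidden exactly with $k\asymp m$. For random neuron types and in-degree $d$, we prove a recording-time lower bound exponential in $m/(kd)$ (Theorem 3).
3. **The role of noise:** membrane noise of size $s\in[1,\sigma]$ lowers the required order to $(\sigma/s)^2$, up to a logarithmic factor (Theorems 3 and 4).

The traffic we construct is adversarial. It shows what low-order assumptions can guarantee, and we do not claim that real circuits produce it.

## 3 Model formulation and problem statement

**Neurons' model** Time is divided into bins $t=1,2,\dots$. There are $n$ recorded neurons, with spikes $y_j(t)\in\{0,1\}$ and potentials

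$$h_j(t)=\lambda\,(1-y_j(t-1))\,h_j(t-1)+\sum_{i\ne j}g_{ji}\,y_i(t-d_{ji})+S_j(t). \tag{1}$$

Here $\lambda\in(0,1)$ is the leak factor, the delays $d_{ji}$ are positive integers, and $S_j(t)$ is the hidden input. All variables vanish for $t\le0$. Neuron $j$ fires when $h_j(t)+v_j(t)\ge\theta$, where the $v_j(t)$ are fresh independent $N(0,s^2)$ variables. The case $s=0$ is the deterministic neuron.

Let $t_j$ be the last spike time of $j$ before $t$, or $0$ if there is none. Then $h_j=I_j+U_j$, where

$$I_j(t)=\sum_{t_j<t'\le t}\lambda^{t-t'}\sum_{i\neq j}g_{ji}\,y_i(t'-d_{ji}),\qquad U_j(t)=\sum_{t_j<t'\le t}\lambda^{t-t'}S_j(t'). \tag{2}$$

These are the terms $Kg$ and $Hg'$ in Eq. (12) of Karbasi et al. (2018).

We call $I$ the *drive*. It is a function of the recorded history $y_{<t}$. More generally, any family of such functions is a drive, and it defines neurons that fire when $I_j+U_j+v_j\ge\theta$. A drive is *bounded* if $|I_j(t)|\le\sigma$ always, with $\sigma$ defined below. A network is *bounded* if $\sum_i|g_{ji}|\le(1-\lambda)\sigma$ for every $j$, which makes its drive bounded.

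**Network model** The recorded graph is arbitrary. Neuron $j$ has a private pool of $m$ hidden neurons with spikes $z_j(t)\in\{0,1\}^m$, and $S_j(t)=\sum_\ell a_\ell z_{j\ell}(t)$.

Fix $p\in(0,1)$. A law on $\{0,1\}^m$ is *$k$-wise independent* if any $k$ or fewer coordinates are independent Bernoulli($p$) variables. We assume the following throughout.

(H1) **Balance:** for a fixed integer $\delta\ge1$, each $a_\ell$ is $+1$ or $-\delta$, and $\sum_\ell a_\ell=0$. We put $\sigma^2=p(1-p)\sum_\ell a_\ell^2=\delta p(1-p)m$.

(H2) **Traffic of order $k$:** given the entire past, the vectors $z_1(t),\dots,z_n(t)$ are independent. The law of $z_j(t)$ is $k$-wise independent, and depends only on $y_{<t}$ and the past of pool $j$.

(H3) **Reachable threshold:** $0<\theta\le\vartheta\sigma$ for a fixed $\vartheta$.

By the chain rule, (H2) makes any $k$ complete hidden spike trains independent i.i.d. Bernoulli sequences. When $s=0$, the recorded spikes are functions of the hidden ones. The traffic can then be generated in advance, without feedback from the recorded neurons.

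Constants $c,C>0$ may change from line to line. They depend only on $\lambda,p,\delta,\vartheta$ and on parameters declared fixed, such as $\eta$. They never depend on $n$, the delays or the recording length.

**Problem statement** Two networks are *confusable at order $k$* if each can be given traffic of order $k$ so that their infinite recordings have the same law. No algorithm can distinguish the two resulting systems.

We measure the distance between networks with drives $I$ and $\bar I$ by

$$\rho=\sup_{j,\,t,\,y_{<t}}|I_j(t)-\bar I_j(t)|.$$

Letting the neurons of a set $J\not\ni j$ fire always, and all others never, gives

$$\rho\ \ge\ \frac1{1-\lambda}\max_{j,J}\Big|\sum_{i\in J}(g_{ji}-\bar g_{ji})\Big|. \tag{3}$$

By (2), equality holds when the delays agree. We seek the value of $\rho$ at which confusion becomes impossible.

## 4 The masking algorithm

For a drive $\bar I$, the *reference system* has $s=0$ and i.i.d. Gaussian inputs $S_j(t)\sim N(0,\sigma^2)$. Let $P_{\bar I}$ be the law of its recording. In particular, under $P_0$ the recorded neurons are independent renewal processes.

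Algorithm 1 makes neurons with drive $I$ fire according to $P_{\bar I}$. Its combs have spacing slightly less than

$$\Delta=\pi\sigma\sqrt{2/k}.$$

**Algorithm 1** COMB (pool $j$, bin $t$)

*Input:* the history $y_{<t}$, the past of pool $j$, and the drives $I,\bar I$. *Output:* $z_j(t)$.

1. Compute the probability $q$ that $j$ stays silent under $P_{\bar I}$, given $y_{<t}$.
2. Form two $k$-wise independent laws that concentrate $U_j(t)$ near a comb. One has a tooth just below $\theta-I_j(t)$, and the other has a tooth just above it.
3. Compute the probabilities $q_+$ and $q_-$ of silence under these laws, averaging over the past of the pool given $y_{<t}$.
4. Find $\alpha\in[0,1]$ with $\alpha q_++(1-\alpha)q_-=q$, and draw $z_j(t)$ from the corresponding mixture.

Two things need proof. The laws in step 2 must exist with *exact* $k$-wise independence. Step 4 must also remain solvable forever, although each intervention changes the potential carried into the next bin.

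## 5 Theoretical analysis

We first study one pool in one bin, and then the network.

### 5.1 A single time bin

Write $X=S/\sigma$. Let $\mathbb E$ denote expectation under full independence, and $\mathbb E_\mu$ expectation under a $k$-wise independent law $\mu$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

**Lemma 1** *Fix $\eta\in(0,1)$. For all large $k$, every $k$-wise independent $\mu$, and $|\xi|\le(1-\eta)\sqrt{2k}$,*

$$|\mathbb E_\mu e^{i\xi X}-\mathbb Ee^{i\xi X}|\le|\xi|\,e^{-ck}.$$

(Proof in Appendix A.1.) Just above the same frequency, the constraints of $k$-wise independence become negligible.

**Lemma 2** *Fix $1<A<A'$. If $k$ and $m/k$ are large enough, then for $A\sqrt{2k}\le|\xi|\le A'\sqrt{2k}$ and every real polynomial $P(z)$ of degree at most $k$,*

$$|\mathbb E[Pe^{i\xi X}]|\le e^{-ck}\,\mathbb E|P|.$$

(Proof in Appendix A.2.) Together, the lemmas give the worst case for one threshold crossing.

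**Corollary 1** *If $k\to\infty$ and $k/m\to0$, then uniformly in $x$,*

$$\max_\mu|\Pr\nolimits_\mu\{X<x\}-\Phi(x)|=\frac{\pi}{\sqrt{2k}}\,(\phi(x)+o(1)).$$

(Proof in Appendix A.3.) For $\delta=1$, $p=1/2$ and $x=0$, the largest bias of majority is thus $(1+o(1))\sqrt\pi/(2\sqrt k)$ throughout this range of $k$.

### 5.2 Networks of deterministic or weakly noisy LIF neurons

The next two theorems hold in the range

$$C\max(1,s)\le\Delta\le\sigma/C. \tag{4}$$

**Theorem 1** *For every $\eta\in(0,1)$ there is $C$ such that the following holds under (4). Let $I,\bar I$ be bounded drives with $\sup|I-\bar I|\le(1-\eta)\Delta/2$. Then some traffic of order $k$ makes the neurons with drive $I$ fire with law exactly $P_{\bar I}$.*

*Consequently, two bounded networks with $\rho\le(1-\eta)\Delta$ are confusable at order $k$.*

(Proof in Appendix A.4.) No other traffic satisfying (H2) can do appreciably better.

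**Theorem 2** *For every $\eta\in(0,1)$ there is $C$ such that, under (4), two bounded networks with $\rho\ge(1+\eta)\Delta$ are not confusable at order $k$.*

(Proof in Appendix A.5.)

**Remark 1** These theorems give a sharp threshold for synaptic types. Consider bounded networks whose nonzero weights have magnitude at least $\gamma$, where $\gamma/\max(1,s)\to\infty$ and $\gamma/\sigma\to0$. Solving $\Delta=\gamma/(1-\lambda)$ gives

$$k^*=2\pi^2(1-\lambda)^2\sigma^2/\gamma^2 .$$

Traffic of order $k$ also has every smaller order, so (3) yields the following.

- If $k\ge(1+\eta)k^*$, the law of the recording determines whether each connection is excitatory, inhibitory or absent.
- If $k\le(1-\eta)k^*$, deleting any one synapse of magnitude $\gamma$ gives a confusable network.
- If $k\le(1-\eta)k^*/4$, so does reversing its sign.

The next result applies to every $k$, including $k=2$, and hides all the synapses at once.

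**Theorem 3** *There is $c>0$ such that the following hold whenever $k\ge1$ and $\max(1,s)\le c\sigma/\sqrt k$.*

*(a) If $\sum_i|g_{ji}|\le c\sigma/\sqrt k$ for every $j$, then some traffic of order $k$ gives the recording the law $P_0$.*

*(b) Fix any graph of in-degree at most $d$, and any delays. Give each neuron an independent mean-zero type in $\{+1,-\delta\}$, which is the weight of all its outgoing synapses. There is traffic of order $k$, depending on the types, for which the joint law of the types and the first $T$ bins is within total variation distance*

$$2nT\exp\big(-cm/(kd)\big)$$

*of the law in which the recording is drawn from $P_0$ independently of the types.*

(Proof in Appendix A.6.) For $s=0$ and bounded total input weight, part (a) allows $k$ proportional to $m$. Part (b) covers networks that obey Dale's principle and have in-degree up to a small multiple of $m/(k\log(nT))$.

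### 5.3 Networks of stochastic LIF neurons

Membrane noise that is wider than the comb washes it out.

**Theorem 4** *Let $\sigma\ge C$, $1\le s\le\sigma$ and $k\ge C(\sigma/s)^2\log\sigma$. If two bounded networks are confusable at order $k$, then their corresponding weights differ by $O(1/\sigma)$. In particular, integer weights are identifiable.*

(Proof in Appendix A.7.) By Theorem 3(a), this order of independence is optimal up to the logarithm. For unit synapses, deterministic neurons need $k=\Omega(m)$, while neurons with $s\asymp\sigma$ need only $k=O(\log m)$.

## 6 Consequences for the published guarantee

Take $k=2$ in Theorem 3(a), and let the learner use the true kernel, $K'=K$. The hypotheses of Theorem 1 of Karbasi et al. (2018) then hold.

- **A1:** under $P_0$, all conditional firing probabilities lie in $[c,1-c]$ (Appendix A.4), so every neuron fires at a linear rate.
- **A2:** the membrane noise is white and centered, or absent.
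- **A3 and A5:** the hidden trains are pairwise independent i.i.d. sequences.
- **A4:** the hidden weights have mean zero when each pool is labeled in random order.
- **Kernel conditions:** almost surely, for each $i\ne j$, there is a bin just after a spike of $j$ in which only a spike of $i$ arrives. These bins give unit rows of $K$, so $K^\top K'=K^\top K$ is eventually positive definite.

Now take two such networks with the same delays and opposite signs at some synapse. Both recordings have law $P_0$. For any estimator, the two probabilities of reporting the correct sign sum to at most one, so they cannot both tend to one.

This argument reads A3 as pairwise independence, which is how it is stated and used in that paper. It does not address the stronger hypothesis that all hidden neurons are mutually independent.

## 7 Conclusion and future work

For private hidden pools in the range (4), independence of order $k$ resolves synaptic potentials to $\pi\sigma\sqrt{2/k}$ and no better. For a deterministic neuron whose recorded and hidden synapses have similar sizes, a guarantee of this form must assume joint independence of a constant fraction of the pool.

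Several questions remain. Theorems 2 and 4 establish identifiability from the law of the recording, and do not supply efficient estimators. They also use the conditional independence in (H2). If only the unconditional independence of any $k$ trains is assumed, our impossibility results still apply, but the threshold may be higher. Finally, we have not determined the sharp constant when $k\asymp m$, or whether the logarithm in Theorem 4 is necessary.

## Appendix A. Proofs of Theorems and Lemmas

Put $\Omega=\sqrt{2k}$ and $\varepsilon=\Delta/\sigma=2\pi/\Omega$. To prove a statement under (4), it suffices to prove it eventually along every sequence with $\varepsilon\to0$ and $\max(1,s)/\Delta\to0$. Along such a sequence, $k\to\infty$ and $k/m\to0$, and each of $1/\sigma$, $s/\sigma$ and $\Omega e^{-ck}$ is $o(\varepsilon)$. All estimates are uniform in the network, the traffic and the history.

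We start with two auxiliary results. The first is a standard weighted local limit theorem.

**Lemma 3** *Let $Z$ be an independent uniform variable on $[-\frac12,\frac12]$. Under full independence and for large $m$, the variable $\tilde X=X+Z/\sigma$ has density $\phi(x)+O(1/\sigma)e^{-|x|}$. In particular, $\sup_x|\Pr\{X<x\}-\Phi(x)|=O(1/\sigma)$.*

*Proof* Let $\tau=\pm1$ and $\zeta=\tau+i\xi$. For $x\in\mathbb Z/\sigma$,

$$\sigma\Pr\{X=x\}\,e^{\tau x}=\frac1{2\pi}\int_{-\pi\sigma}^{\pi\sigma}\mathbb E[e^{\zeta X}]\,e^{-i\xi x}\,d\xi .$$

The corresponding integral of $e^{\zeta^2/2}$ over $\mathbb R$ equals $\phi(x)e^{\tau x}$.

For $|\xi|\le c\sigma$, Taylor expansion gives $\log\mathbb Ee^{\zeta X}=\zeta^2/2+O(|\zeta|^3/\sigma)$. For small $c$, the two integrands therefore differ by at most $C(1+|\xi|^3)e^{-\xi^2/4}/\sigma$.

For $c\sigma\le|\xi|\le\pi\sigma$, each of the at least $m/2$ neurons of weight $1$ contributes a factor bounded away from one to $|\mathbb Ee^{\zeta X}|/\mathbb Ee^{\tau X}$. The other factors are at most one, so this range is exponentially negligible.

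Choose $\tau$ with the sign of $x$. Finally, $\phi$ varies by $O(1/\sigma)e^{-|x|}$ across a lattice cell. □

Next we describe what the recorded history reveals about one neuron. Fix $j$ and a history $y_{<t}$ of positive probability. Put

$$V=\frac{(1-y_j(t-1))U_j(t-1)}{\sigma},\qquad W=\lambda V+X+\frac{v_j(t)}\sigma,\qquad b=\frac{\theta-I_j(t)}\sigma,$$

where $X=S_j(t)/\sigma$. For a bounded drive, $|b|\le\Theta:=\vartheta+1$. Conditionally on $y_{<t}$, define

$$H(x)=\Pr\{W<x\},\qquad q=H(b),\qquad F(x)=\mathrm E\,\Phi(x-\lambda V),\qquad f=F'.$$

Thus $q$ is the probability of silence, and $F$ is what $H$ would be with Gaussian input and no noise. In the reference system, $H=F$. A superscript $+$ denotes the same quantity one bin later.

**Lemma 4** *(a) Given $y_{<t}$, the recorded neurons fire independently in bin $t$. If $j$ fires, then $V^+=0$. Otherwise the law of $V^+$ given $y_{\le t}$ is that of $\lambda V+X$ conditioned on $W<b$.*

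*(b) Consider two systems with bounded drives, the second marked by bars. Suppose that $q=\bar q\ge c$, $|b-\bar b|=O(\varepsilon)$ and $\|H-\bar H\|_\infty=O(\varepsilon)$. After a silent bin,*

$$F^+(u)-\bar F^+(u)=\frac\lambda q\int_{-\infty}^{\bar b}\phi(u-\lambda x)\,(H-\bar H)(x)\,dx+o(\varepsilon). \tag{5}$$

*If $\mathrm Ee^{|\lambda V+X|}\le C$ in both systems, the error is $o(\varepsilon)e^{-|u|}$.*

*Proof* (a) Fix the recorded spikes. By (H2), the joint law of the pools and noises, restricted to the event that they produce these spikes, has one factor for each neuron. The factor of $j$ involves only its own pool and noise. In bin $t$ it depends on $y(t)$ only through $y_j(t)$. This proves (a).

(b) We have $qF^+(u)=\mathrm E[\Phi(u-\lambda(\lambda V+X));W<b]$. Replacing $\lambda V+X$ by $W$ costs $O(s/\sigma)$. Under the moment condition it costs $O(s/\sigma)e^{-|u|}$, because $\phi(x)\le Ce^{-|x|}$. By Fubini's theorem,

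$$\mathrm E[\Phi(u-\lambda W);W<b]=\lambda\int\phi(u-\lambda x)\min(H(x),q)\,dx .$$

The difference $\min(H,q)-\min(\bar H,q)$ equals $H-\bar H$ below both thresholds and vanishes above both. Between them it is $O(\varepsilon)$, on an interval of length $O(\varepsilon)$ inside $[-\Theta,\Theta]$. That interval contributes an error $O(\varepsilon^2)e^{-|u|}$. □

### A.1 Proof of Lemma 1

Let $\chi_\ell=(z_\ell-p)/\sqrt{p(1-p)}$, so that $X=\sum_\ell c_\ell\chi_\ell$ with $\sum_\ell c_\ell^2=1$. Under full independence, the products $\chi_J=\prod_{\ell\in J}\chi_\ell$ form an orthonormal basis. Let $\Pi_r$ project onto those with $|J|=r$.

Multiplication by $X$ changes the level by at most one. For $G$ of level $r$, the Cauchy–Schwarz inequality gives

$$\|\Pi_{r+1}XG\|_2^2=\sum_{|J|=r+1}\Big|\sum_{\ell\in J}c_\ell\hat G(J\setminus\ell)\Big|^2\le(r+1)\|G\|_2^2 .$$

The adjoint $\Pi_rX\Pi_{r+1}$ obeys the same bound.

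Set $N=\lfloor k/2\rfloor-1$, $G_\tau=e^{i\tau X}$ and $T_\tau=\Pi_{\le N}G_\tau$. Take $|\tau|\le(1-\eta)\Omega/2$, so that $\tau^2\le(1-\eta)N$ for large $k$.

The function $G_\tau$ is a product of independent factors of modulus one. Hence the numbers $\|\Pi_rG_\tau\|_2^2$ form the law of a sum of independent Bernoulli variables, with parameters $\operatorname{Var}(e^{i\tau c_\ell\chi_\ell})\le\tau^2c_\ell^2$. This sum has mean at most $(1-\eta)N$. Chernoff's bound gives $\|\Pi_{\ge N}G_\tau\|_2\le e^{-ck}$.

Therefore

$$D_\tau:=iXT_\tau-\partial_\tau T_\tau=i\,(\Pi_{N+1}X\Pi_N-\Pi_NX\Pi_{N+1})\,G_\tau$$

has norm at most $2\sqrt{N+1}\,e^{-ck}$. The polynomial $|D_\tau|^2$ has degree at most $2N+2\le k$, so $D_\tau$ has the same norm in $L^2(\mu)$.

Now $T_0=1$ and $\partial_\tau(e^{-i\tau X}T_\tau)=-e^{-i\tau X}D_\tau$. Integrating and decreasing $c$, we get $\|T_\tau-G_\tau\|_2\le|\tau|e^{-ck}\le 1$ under both laws. Under each law, the means of $G_\tau^2$ and $T_\tau^2$ thus differ by at most $3|\tau|e^{-ck}$.

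Since $T_\tau^2$ has degree at most $k$, its two means are equal. Take $\tau=\xi/2$ and decrease $c$ again. □

### A.2 Proof of Lemma 2

We argue along a sequence with $k\to\infty$ and $k/m\to0$. Let $X_\ell=a_\ell(z_\ell-p)/\sigma$. Every function of $z_\ell$ is affine in $X_\ell$, so

$$e^{i\xi X_\ell}=\nu_\ell(1+\beta_\ell X_\ell),\qquad \nu_\ell=\mathbb Ee^{i\xi X_\ell},\qquad\beta_\ell=i\xi\,(1+O(|\xi|/\sigma)).$$

Both $\operatorname{Re}\beta_\ell X_\ell$ and $|\beta_\ell X_\ell|^2$ are $O(k/m)$. Put $M=\sum_\ell\mathbb E|\beta_\ell X_\ell|^2=(1+o(1))\xi^2$. From $|\nu_\ell|^2(1+\mathbb E|\beta_\ell X_\ell|^2)=1$ we get

$$\prod_\ell|\nu_\ell|=e^{-M/2+o(k)}. \tag{6}$$

Define $R(\tau)=\mathbb E[P\prod_\ell(1+\tau\beta_\ell X_\ell)]$. It has degree at most $k$, because $P$ is orthogonal to products of more than $k$ distinct $X_\ell$. The quantity to be bounded is $R(1)\prod_\ell\nu_\ell$.

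For real $|\tau|\le1$, the inequality $|1+x|\le\exp(\operatorname{Re}x+|x|^2/2)$ gives

$$\Big|\prod_\ell(1+\tau\beta_\ell X_\ell)\Big|\le e^{M\tau^2/2+Y},$$

where $Y$ is a sum of $m$ independent centered terms of size $O(k/m)$. Thus $Y\le Ck$ always. For fixed $\eta'>0$, Hoeffding's inequality gives $\Pr\{Y>\eta'k\}\le e^{-c\eta'^2m}$.

We use the hypercontractive inequality $\|P\|_2\le C^k\|P\|_1$. It holds for polynomials of degree at most $k$ in independent Bernoulli($p$) variables, with $C$ depending only on $p$ (O'Donnell 2014, Chapter 10). By Cauchy–Schwarz,

$$\mathbb E[|P|e^Y]\le\big(e^{\eta'k}+e^{Ck-c\eta'^2m/2}\big)\,\mathbb E|P|.$$

Since $k=o(m)$ and $\eta'$ is arbitrary,

$$|R(\tau)|\le e^{M\tau^2/2+o(k)}\,\mathbb E|P|\qquad(-1\le\tau\le1). \tag{7}$$

Define $\alpha>0$ by $\cosh^2\alpha=M/(2k)$. It is bounded away from zero because $A>1$. The function

$$R\Big(\frac{\zeta+\zeta^{-1}}{2\cosh\alpha}\Big)\,\zeta^{-k}\exp\Big(-\frac k2(1+\zeta^{-2})\Big)$$

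is analytic for $|\zeta|\ge1$, including at infinity. At $\zeta=e^{i\varphi}$, the argument $\tau$ of $R$ satisfies $M\tau^2/2=k\cos^2\varphi=\frac k2\operatorname{Re}(1+\zeta^{-2})$. So (7) bounds the modulus of this function by $e^{o(k)}\mathbb E|P|$ on the unit circle.

Apply the maximum principle at $\zeta=e^\alpha$, and use $M/2=\frac k2(1+\cosh2\alpha)$. This gives

$$|R(1)|\le\exp\Big(\frac M2-\frac k2(\sinh2\alpha-2\alpha)+o(k)\Big)\,\mathbb E|P| .$$

Multiplying by (6) proves the lemma. □

### A.3 Proof of Corollary 1

We prove two stronger statements, which are also needed for networks.

**Lemma 5** *Let $\mu$ be $k$-wise independent, and put $D(x)=\Pr_\mu\{X<x\}-\Phi(x)$.*

*(a) $|D(x)|\le\frac\varepsilon2\phi(x)+o(\varepsilon)$.*

*(b) If $\chi$ has $L^1$ norm and total variation $O(1)$, then $\int\chi D=o(\varepsilon)$.*

*Proof* Let $G$ be a smooth function such that $G'$ and its Fourier transform are integrable. Fourier inversion of $G'$, followed by integration, gives

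$$|\mathbb E_\mu G(X)-\mathbb EG(X)|\le\frac1{2\pi}\int|\widehat{G'}(\xi)|\,\frac{|\mathbb E_\mu e^{i\xi X}-\mathbb Ee^{i\xi X}|}{|\xi|}\,d\xi. \tag{8}$$

Fix $\eta'\in(0,1)$ and let $\Omega'=(1-\eta')\Omega$. If $\widehat{G'}$ is supported in $[-\Omega',\Omega']$, then Lemmas 1 and 3 give

$$\Big|\mathbb E_\mu G(X)-\int G\phi\Big|\le\|G'\|_1\big(\Omega e^{-ck}+C/\sigma\big)=o(\varepsilon)\|G'\|_1. \tag{9}$$

(a) Beurling's function $B$ is entire of exponential type $2\pi$ and has an integrable derivative on $\mathbb R$. It satisfies $B\ge\operatorname{sgn}$ and $\int(B-\operatorname{sgn})=1$ (Vaaler 1985). Hence (9) applies to

$$G(u)=\tfrac12+\tfrac12B\big(\Omega'(u-x)/2\pi\big)\ \ge\ \mathbf 1\{u\ge x\}.$$

By uniform continuity of $\phi$, we have $\int G\phi=1-\Phi(x)+(\pi/\Omega')(\phi(x)+o(1))$. The minorant $-B(-\cdot)$ gives the opposite inequality. Since $\pi/\Omega=\varepsilon/2$ and $\eta'$ is arbitrary, (a) follows.

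(b) Let $\kappa$ be the Fejér probability density on $\mathbb R$ with Fourier support $[-\Omega',\Omega']$. Applying (9) to translates of its distribution function gives $\|D*\kappa\|_\infty=o(\varepsilon)$. Also $\|\chi-\chi*\kappa\|_1\le C\int\kappa(u)\min(|u|,1)\,du=o(1)$. Therefore

$$\Big|\int\chi D\Big|\le\|\chi-\chi*\kappa\|_1\|D\|_\infty+\|\chi\|_1\|D*\kappa\|_\infty=o(\varepsilon).\qquad\square$$

**Lemma 6** *Fix $\eta\in(0,1)$. There are an odd function $\Psi$, a point $x_0$, and $k$-wise independent laws $\mu_u$ for $u\in\mathbb R$, with the following properties.*

*(a) $\Psi=O(\varepsilon)$, $\Psi'=O(1)$, and $\Psi$ has a primitive of size $O(\varepsilon^2)$. Moreover, $\Psi(x_0)\ge(1-\eta/2)\varepsilon/2$.*

*(b) Each $\mu_u$ has density at most $C$ with respect to the fully independent law, and*

$$\Pr\nolimits_{\mu_u}\{X<x\}=\Phi(x)+\Psi(x+u)\phi(x)+o(\varepsilon)e^{-|x|}. \tag{10}$$

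*Proof* Let $\omega=(1+\eta/8)\Omega$. Define

$$w(x)=\sum_{|r|<L}\Big(1-\frac{|r|}L\Big)e^{ir\omega x},\qquad\Psi(x)=\frac2\omega\sum_{r=1}^{L-1}\Big(1-\frac rL\Big)\frac{\sin r\omega x}r .$$

The Fejér kernel $w$ satisfies $0\le w\le L$, and $\Psi'=w-1$.

Put $x_0=\pi\eta/(8\omega)$. As $L\to\infty$, the value $\omega\Psi(x_0)$ tends to $\pi-\omega x_0=(1-\eta/8)\pi$. Fix $L=L(\eta)$ so that it is at least $(1-\eta/4)\pi$. This gives (a).

Let $w_u(z)$ be the average of $w(\tilde X+u)$ over the variable $Z$ of Lemma 3. Then $w_u-1$ is a combination of the functions $e^{ir\omega X}$, $0<|r|<L$, with coefficients of modulus at most one. By Lemma 2, every $P$ of degree at most $k$ satisfies

$$|\mathbb E[(w_u-1)P]|\le\varepsilon'\,\mathbb E|P|,\qquad\varepsilon'=2Le^{-ck}.$$

By the Hahn–Banach theorem, there is a real function $R_u(z)$ with $|R_u|\le\varepsilon'$ and $\mathbb E[(w_u-1-R_u)P]=0$ for all such $P$. Reweight the independent law of $(z,Z)$ by

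$$\frac{w(\tilde X+u)-R_u(z)+\varepsilon'}{1+\varepsilon'}.$$

This weight is nonnegative and bounded. It preserves the mean of every polynomial in $z$ of degree at most $k$. Hence the new marginal $\mu_u$ of $z$ is exactly $k$-wise independent.

By Lemma 3, $\tilde X$ now has density $w(x+u)\phi(x)+o(\varepsilon)e^{-|x|}$. The difference between its distribution function and $\Phi$ vanishes at $\pm\infty$, and has derivative $\Psi'(x+u)\phi(x)+o(\varepsilon)e^{-|x|}$.

Integrate from $-\infty$ if $x\le0$, and from $+\infty$ otherwise. Two integrations by parts, using the primitive of $\Psi$, give (10) for $\tilde X$. Since $|X-\tilde X|\le1/\sigma$ and $\tilde X$ has density at most $Ce^{-|x|}$, formula (10) also holds for $X$. □

Corollary 1 follows from Lemma 5(a), and from (10) with $u=x_0-x$ and $\eta$ arbitrarily small. □

### A.4 Proof of Theorem 1

Bars denote the reference system. We construct the traffic by induction on $t$, so that $q=\bar q$ for every neuron and every history. By Lemma 4(a), the two recordings then have the same law.

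*Step 1: uniform bounds.* In the reference system $\bar V\le\Theta$, so $\bar q\ge c_0:=\Phi(-2\Theta)$. We will only use mixtures of the laws $\mu_u$. Under these, and under Gaussian input, the conditional mean of $e^{|X|}$ is at most $C$.

As long as $q=\bar q$, Lemma 4(a) and Jensen's inequality give

$$\mathrm Ee^{|V^+|}\le(C/c_0)\,(\mathrm Ee^{|V|})^\lambda .$$

Since $\lambda<1$, this moment stays bounded in both systems.

Write $\psi(x)=e^{-|x|}$. It follows that $f,|f'|\le C\psi$. It also follows that $f$ and $\bar f$ are bounded below by positive constants on each fixed interval. Let $c_1$ be such a bound on $[-\Theta,\Theta]$. The lower bound for $\bar f$ on $[\Theta,\Theta+1]$ shows that $\bar q\le1-c$.

*Step 2: a contraction.* Define the positive operator

$$(\mathcal TG)(u)=\frac1{\bar q}\int_{-\infty}^{\bar b}\phi(u-\lambda x)\,G(x)\,dx .$$

After a silent bin, $\mathcal T\bar f=\bar f^+$.

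Fix $r\in(1,1/\lambda)$. From $\phi(u-\lambda x)\le Ce^{-r|u|+r\lambda|x|}$ we get $\mathcal T\psi(u)\le Ce^{-r|u|}$. This is at most $\psi(u)$ outside a fixed interval, and $\bar f^+$ is bounded below on that interval. Hence $\mathcal T\psi\le\psi+C_1\bar f^+$.

Choose $\kappa\in(0,1]$ so that $\lambda':=\lambda(1+\kappa C_1)<1$. Then

$$\lambda\,\mathcal T(\bar f+\kappa\psi)\le\lambda'(\bar f^++\kappa\psi). \tag{11}$$

Put $\eta_1=\eta c_1/16$. We will maintain the invariant

$$|F-\bar F|\le\eta_1\varepsilon\,(\bar f+\kappa\psi). \tag{12}$$

It holds initially and after every spike of the neuron, since then $F=\bar F=\Phi$.

*Step 3: matching the firing probability.* Consider the two rules that draw the pool from $\mu_u$ with $u=\lambda V-b\pm x_0$. Both are permitted by (H2).

Apply (10) at the point $x-\lambda V-v_j(t)/\sigma$. Since $\Psi$ is Lipschitz, dropping the noise costs $O(s/\sigma)e^{-|x-\lambda V|}$ on average. Averaging over $V$ with Step 1 gives

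$$H_\pm(x)=F(x)+\Psi(x-b\pm x_0)f(x)+o(\varepsilon)\psi(x). \tag{13}$$

In particular, $q_\pm=F(b)\pm\Psi(x_0)f(b)+o(\varepsilon)$.

On the other hand, $\bar q=\bar F(\bar b)$ and $|b-\bar b|\le(1-\eta)\varepsilon/2$. Taylor expansion and (12) give

$$|\bar q-F(b)|\le(1-\eta)\frac\varepsilon2f(b)+2\eta_1\varepsilon+O(\varepsilon^2).$$

By Lemma 6(a), $\Psi(x_0)f(b)$ exceeds the first term by at least $\eta c_1\varepsilon/4=4\eta_1\varepsilon$. Hence eventually $q_-\le\bar q\le q_+$.

A mixture of the two rules therefore achieves $q=\bar q$ exactly. For this mixture, (13) becomes $H=F+\Psi_*f+o(\varepsilon)\psi$, where $\Psi_*$ is a convex combination of translates of $\Psi$.

*Step 4: preserving the invariant.* After a silent bin, Lemma 4(b) gives

$$F^+-\bar F^+=\lambda\mathcal T(F-\bar F)+\lambda\mathcal T(\Psi_*f)+o(\varepsilon)\psi .$$

Integrate the middle term by parts. The function $\Psi_*$ has a primitive of size $O(\varepsilon^2)$, and $f,|f'|\le C\psi$. So this term is $O(\varepsilon^2)\psi$. By (11) and (12),

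$$|F^+-\bar F^+|\le\lambda'\eta_1\varepsilon\,(\bar f^++\kappa\psi)+o(\varepsilon)\psi .$$

The $o(\varepsilon)$ term is uniform in time and history, so it is eventually smaller than $(1-\lambda')\eta_1\kappa\varepsilon$. This restores (12) and completes the induction.

For the last assertion of the theorem, let both networks imitate the reference system whose drive is the average of their drives. □

### A.5 Proof of Theorem 2

Suppose the networks are confusable. Bars now denote the second network.

*Step 1: every history is possible.* The following holds for either system. Put $c_0=\Phi(-2\Theta-1)/5$, and suppose that $\Pr\{V\le\Theta+1\}\ge\frac12$.

The neuron is silent whenever $V\le\Theta+1$, $X<-2\Theta-1$ and $v_j(t)\le0$. Lemma 5(a) thus gives $q\ge c_0$. After a silent bin, $V^+>\Theta+1$ requires $v_j(t)<-\sigma$, which has conditional probability $o(1)/c_0$. By induction, $q\ge c_0$ always.

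Fix an even integer $r$ with $\lambda c_0^{-1/r}<1$. For $k\ge r$, the conditional $r$th moment of $X$ equals its value under full independence, which is bounded. Therefore

$$\|V^+\|_r\le c_0^{-1/r}(\lambda\|V\|_r+C),$$

and $\|V\|_r$ stays bounded. It follows that $f\ge c$ on $[-\Theta,\Theta]$. Using Lemma 5(a) again, it also follows that $1-q\ge c$.

By Lemma 4(a), every finite history has positive probability. Equality of the two laws then forces $q=\bar q$ at every history.

*Step 2: shortly after a spike.* Apply Lemma 5 conditionally on the whole past, and average over $V$ and the noise. In both systems,

$$|H-F|\le\frac\varepsilon2f+o(\varepsilon),\qquad\int\chi\,(H-F)=o(\varepsilon), \tag{14}$$

for every $\chi$ as in Lemma 5(b).

Suppose that $\|F-\bar F\|_\infty=o(\varepsilon)$. This holds in the first bin and just after a spike. The second derivatives of $F$ and $\bar F$ are bounded, so difference quotients with step $\sqrt\varepsilon$ show that $\|f-\bar f\|_\infty=o(1)$.

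From $H(b)=\bar H(\bar b)$ and (14),

$$|F(b)-F(\bar b)|\le\frac\varepsilon2\big(f(b)+f(\bar b)\big)+o(\varepsilon).$$

Since $f\ge c$ between the thresholds, $|b-\bar b|=O(\varepsilon)$. Since $f$ is Lipschitz, the same inequality then improves to

$$|b-\bar b|\le(1+o(1))\,\varepsilon. \tag{15}$$

After a silent bin, insert $H-\bar H=(H-F)+(F-\bar F)+(\bar F-\bar H)$ into (5). Use (14) with $\chi(x)=\lambda\phi(u-\lambda x)\mathbf 1\{x<\bar b\}$. Each of the three terms contributes $o(\varepsilon)$, so $\|F^+-\bar F^+\|_\infty=o(\varepsilon)$.

We may repeat this any fixed number $A$ of times. Thus $|I_j(t)-\bar I_j(t)|\le(1+o(1))\Delta$ for every history with $t-t_j\le A$.

*Step 3: long silences.* If $t-t_j>A$, alter the history by inserting a spike of $j$ at time $t-A$. There are no self-connections, so by (2) this subtracts exactly $\lambda^A(I_j(t-A)-\bar I_j(t-A))$ from $I_j(t)-\bar I_j(t)$. Step 2 applies to the altered history. Hence

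$$\rho\le(1+o(1))\Delta+\lambda^A\rho .$$

Choose $A$ with $(1-\lambda^A)(1+\eta)>1$. Then eventually $\rho<(1+\eta)\Delta$. □

### A.6 Proof of Theorem 3

Let $C_0$ be the constant of Theorem 1 for $\eta=\frac12$. We use traffic of order $k'=\lceil2\pi^2C_0^2\rceil k$, which also has order $k$. The corresponding resolution is $\Delta'=c'\sigma/\sqrt k\le\sigma/C_0$. Thus (4) holds if $c$ is small enough.

(a) For small $c$, we have $|I_j(t)|\le\sum_i|g_{ji}|/(1-\lambda)\le\Delta'/4$. Apply Theorem 1 with $\bar I=0$.

(b) For each assignment of types, clip the drive to $[-\Delta'/4,\Delta'/4]$. Theorem 1 supplies traffic under which the clipped system has law $P_0$.

Run the true network with the same rules and the same randomness. The two systems agree until some $|I_j(t)|$ exceeds $\Delta'/4$. It suffices to bound the probability of this event in the clipped system, where the recording is independent of the types.

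Given that recording, $I_j(t)$ is a sum of at most $d$ independent centered terms, each with range at most $(1+\delta)/(1-\lambda)$. Hoeffding's inequality gives

$$\Pr\{|I_j(t)|>\Delta'/4\}\le2\exp\Big(-\frac{(1-\lambda)^2\Delta'^2}{8(1+\delta)^2d}\Big)\le2e^{-cm/(kd)} .$$

Sum over $j\le n$ and $t\le T$. □

### A.7 Proof of Theorem 4

Since $s>0$, every finite history has positive probability. In the bin after a spike of $j$, a drive of value $x$ gives firing probability $\mathbb E_\mu\Phi((S+x-\theta)/s)$ for some $k$-wise independent $\mu$. Let $\Gamma(x)$ be this probability under full independence.

In (8) we now have $|\widehat{G'}(\xi)|=e^{-s^2\xi^2/(2\sigma^2)}$. Use Lemma 1 for $|\xi|\le\Omega/2$, and bound the difference of characteristic functions by $2$ elsewhere. The firing probability then differs from $\Gamma(x)$ by at most

$$\Omega e^{-ck}+Ce^{-ks^2/(4\sigma^2)}\le\sigma^{-2}.$$

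For $|x|\le\sigma$, there are at least $s$ integers within distance $s$ of $\theta-x$. By Lemma 3, $S$ takes each of them with probability at least $c/\sigma$. Hence

$$\Gamma'(x)\ge\frac{\phi(1)}s\Pr\{|S+x-\theta|\le s\}\ge\frac c\sigma .$$

Choose a history in which $i$ always fires, $j$ fires at time $t-1$, and all other neurons are silent. For $t$ larger than the delays, the two drives are $g_{ji}$ and $\bar g_{ji}$. Equal firing probabilities imply $|\Gamma(g_{ji})-\Gamma(\bar g_{ji})|\le2\sigma^{-2}$. Therefore $|g_{ji}-\bar g_{ji}|=O(1/\sigma)$. □
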